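\documentclass{elsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algcompatible}
\usepackage{algorithm}
\usepackage{bm}
\usepackage{cite}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathbf{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\nn}{\bm{\nu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\dist}{dist}

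\begin{document}

\begin{frontmatter}

\title{Range Tracking with Online Sketched Newton-Raphson: Hyperbolic Descent and a $60^\circ$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regret analysis of the online sketched Newton-Raphson method (\texttt{OSNR}) requires each step to contract the Euclidean distance to the solution in mean square. This fails for the range equations of target tracking. We ask when \texttt{OSNR} nevertheless tracks a target from an arbitrary start. With sketch size one, its step is a projection onto a sphere, and we show that this projection decreases a hyperbolic distance. Three scenarios follow. If the sensors lie in a hyperplane, we obtain explicit dynamic regret bounds that are linear in the variation of the zeros, with no need for a good initial guess or a slow target. If the sensors span the space, such a bound holds, away from a null set of target positions, as soon as two hyperplanes spanned by sensors meet at $60^\circ$ or more. In the plane this condition is also necessary, so three sensors suffice exactly when no angle of their triangle exceeds $120^\circ$. Finally, every larger sketch size can incur exponential regret. A corrected step of the same cost, with one virtual coordinate if needed, has a global regret bound for all sketch sizes and sensor layouts.
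\end{abstract}

\end{frontmatter}

\section{Introduction}

In online root-finding, a decision-maker picks a point, is shown a system of equations, and pays the norm of the residual. The zeros drift between rounds, and the goal is a total cost proportional to their cumulative variation $V_T$. Lupien, Pun, Diouane, Shames and Lesage-Landry~\cite{OSNR} reach this goal with the online sketched Newton-Raphson method (\texttt{OSNR}), which takes one Newton step per round on $\tau$ randomly chosen equations. Their proof uses a strong quasar-convexity assumption, of the type used in~\cite{SNR}, under which the step is a Euclidean contraction in mean square.

Their first example is target tracking. Let $\ba_1,\dots,\ba_m\in\mathbb{R}^n$, $n\ge2$, be distinct sensors, and let $\yy_t$ be the position of a target at time $t=1,\dots,T$. The range equations are $\F_t(\xx)=\mathbf 0$, where
\begin{equation}\label{eq:range}
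F_{t,i}(\xx)=\norm{\xx-\ba_i}-d_{t,i},\qquad d_{t,i}=\norm{\yy_t-\ba_i}.
\end{equation}
Let $\mathcal X_t^0$ be the zero set of $\F_t$. We measure performance by the root-finding regret, the least-squares regret and the tracking error:
\[
\R_0(T)=\sum_{t=1}^T\norm{\F_t(\xx_t)},\quad
\R(T)=\sum_{t=1}^T\norm{\F_t(\xx_t)}^2,\quad
\Err(T)=\sum_{t=1}^T\dist(\xx_t,\mathcal X_t^0).
\]

The assumption of~\cite{OSNR} does not cover~\eqref{eq:range}. It allows only one zero, whereas the $180$ sensors in $\mathbb{R}^{200}$ used there leave a whole sphere of zeros. Using the nearest zero does not help, since every sketch can increase the distance to the zero set (Section~\ref{sec:eg}). We therefore ask: \emph{for which sensor layouts and sketch sizes does \texttt{OSNR} track a target from an arbitrary start?} We apply the method directly to the residuals~\eqref{eq:range}. Applying it to the gradient of the least-squares loss, as~\cite{OSNR} also allows, gives a different iteration that we do not analyze.

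For $\tau=1$, the step is the Euclidean projection onto a range sphere. Spheres centred on a hyperplane are the hyperplanes of the half-space model of hyperbolic geometry. Our starting observation is that the Euclidean projection onto such a sphere never increases the \emph{hyperbolic} distance to any of its points. Our results are as follows.
\begin{itemize}
\item If the sensors lie in a hyperplane, which is automatic for $m\le n$, then \texttt{OSNR} with $\tau=1$ has regret $\mathcal O(V_T+1)$ from every start outside their affine hull. The constants are explicit and depend on the linearization at the zeros. A corrected step does the same for every $\tau$ and, after a lifting, for every layout (Theorem~\ref{thm:flat} and Corollary~\ref{cor:lift}).
\item If two hyperplanes spanned by sensors meet at $60^\circ$ or more, then unmodified \texttt{OSNR} with $\tau=1$ has regret $\mathcal O(V_T+1)$ from every start, for targets in any compact set that avoids a fixed null set. In the plane, every other non-collinear layout has linear regret on an open set of targets and starts (Theorems~\ref{thm:wide} and~\ref{thm:trap}).
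\item For every $\tau\ge2$, including the full Newton step, unmodified \texttt{OSNR} can diverge exponentially on instances that $\tau=1$ solves (Theorem~\ref{thm:div}).
\end{itemize}

\emph{Related work.}
The closest tracking guarantee is due to Pun and So~\cite{PunSo}. They bound the tracking error of online gradient descent by the path length plus the cumulative noise. Their argument uses local strong convexity, so the start must be near the target and each displacement must be small. The online Newton method of~\cite{ONM} has similar restrictions. Our bounds need neither. The passage from a contraction to a path-length bound is standard~\cite{Mokhtari,OSNR}, and our constant $\mu$ is the sketch-and-project rate of~\cite{GR}.

Projections onto range spheres are well known in static localization~\cite{BTC,LST}. Luke, Sabach and Teboulle~\cite{LST} report the good performance of such methods, review their local theory, and leave the global convergence of cyclic projections open. Global results are available for convex substitutes. One can project onto balls, which identifies targets in the convex hull of the sensors~\cite{BlattHero}. One can also subtract squared equations to get a linear problem~\cite{FidanKiraz,PunSo}. Thus our subject is the behaviour of the nonconvex iteration, and not the tractability of noiseless localization. The idea of adding a coordinate to remove spurious minima appears in~\cite{Sidorenko}, where it is analyzed for the squared-range loss. We also lift the target, which gives a linear rate. The half-space model is classical~\cite{Beardon}. We know of no earlier use of it to analyze these iterations, nor of the $60^\circ$ threshold.

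Section~\ref{sec:background} fixes definitions and assumptions, and Section~\ref{sec:step} studies one step. Section~\ref{sec:algo} contains the algorithm and the regret analysis of the three scenarios. Section~\ref{sec:eg} gives examples and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:background}

We first describe the geometry of the sensors and then the two classes of layouts that we consider.

\subsection{Definitions}

The trajectory $(\yy_t)$ is fixed in advance. The sketches $S_t\subseteq\{1,\dots,m\}$ are independent, uniformly random subsets of size $\tau$. Let $\cA$ be the affine hull of all the sensors, $\cA_S$ that of the sensors in $S$, and $\pi_S$ the orthogonal projection onto $\cA_S$.

Fix a round and drop its index. Subtracting squared range equations shows that the equations in $S$ have the solution set
\begin{equation}\label{eq:ZS}
\cZ_S=\{\cc_S+\varrho_S\vv:\ \vv\perp\cA_S,\ \norm{\vv}=1\},\qquad
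\cc_S=\pi_S\yy,\quad \varrho_S=\dist(\yy,\cA_S),
\end{equation}
read as $\{\yy\}$ when $\varrho_S=0$. Both parameters can be computed from the ranges. The centre $\cc_S$ is the point of $\cA_S$ that satisfies
\begin{equation}\label{eq:centre}
2(\ba_i-\ba_j)^\top\cc_S=\norm{\ba_i}^2-\norm{\ba_j}^2-d_i^2+d_j^2,\qquad i,j\in S,
\end{equation}
and $\varrho_S^2=d_i^2-\norm{\cc_S-\ba_i}^2$ for any $i\in S$.

Following~\cite{OSNR}, let $V_T$ be the sum over $t<T$ of the Hausdorff distances between $\mathcal X^0_t$ and $\mathcal X^0_{t+1}$. If $\cA=\mathbb{R}^n$, this is the path length of the target. Each $F_{t,i}$ is $1$-Lipschitz, so $\R_0(T)\le\sqrt m\,\Err(T)$.

A \emph{sensor hyperplane} is a hyperplane that is the affine hull of some of the sensors. The angle between hyperplanes with unit normals $\nn,\nn'$ is $\arccos|\nn^\top\nn'|$. The reflection in a hyperplane $G$ is denoted by $\sigma_G$.

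\subsection{Assumptions}

The two assumptions below are alternatives.

\begin{assumption}\label{ass:flat}
The layout is flat, i.e., $\cA\ne\mathbb{R}^n$. Moreover, $\xx_1\notin\cA$, and there are $\underline h,\bar d>0$ such that $\dist(\yy_t,\cA)\ge\underline h$ and $d_{t,i}\le\bar d$ for all $t,i$, and $\min_i\norm{\xx_1-\ba_i}\le\bar d$.
\end{assumption}

Under Assumption~\ref{ass:flat}, let $h(\xx)=\dist(\xx,\cA)$ and let $\nn$ be the unit normal from $\cA$ towards $\xx_1$. Define the half-space $\mathbb H=\{\ba+s\nn:\ba\in\cA,\ s>0\}$. By~\eqref{eq:ZS}, it contains exactly one zero $\zz_t$ of $\F_t$, this zero is nearest to every point of $\mathbb H$, and $V_T=\sum_{t<T}\norm{\zz_{t+1}-\zz_t}$.

For $\zz\in\mathbb H$, let $\zz'=\zz-2h(\zz)\nn$ be its mirror image. The hyperbolic metric $\rho$ on $\mathbb H$ is given by either of the equivalent formulas~\cite{Beardon}
\begin{equation}\label{eq:rho}
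\sinh\frac{\rho(\xx,\zz)}2=\frac{\norm{\xx-\zz}}{2\sqrt{h(\xx)h(\zz)}},\qquad
\cosh\frac{\rho(\xx,\zz)}2=\frac{\norm{\xx-\zz'}}{2\sqrt{h(\xx)h(\zz)}}.
\end{equation}
We use only these formulas and the triangle inequality.

Let $\Pi_{t,S}$ be the orthogonal projector onto the span of $\{\zz_t-\ba_i:i\in S\}$. The matrix $\Ex_S[\Pi_{t,S}]$ is positive definite on the span of all the $\zz_t-\ba_i$, which is the direction space of $\mathbb H$. Let $\mu_t$ be its smallest eigenvalue there, and let $\mu=\min_t\mu_t$. Then $1-\mu_t$ is the one-step contraction factor for the equations \emph{linearized at the zero}~\cite{GR}. By continuity, $\mu$ has a positive lower bound that depends only on the sensors, $\tau$, $\underline h$ and $\bar d$.

\begin{assumption}\label{ass:wide}
Two sensor hyperplanes $H$ and $H'$ meet at an angle of at least $60^\circ$. In particular, $\cA=\mathbb{R}^n$.
\end{assumption}

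\section{The Sketched Step on Range Equations}\label{sec:step}

We now identify the quantity that one step decreases. The round index is omitted throughout this section.

Let $r_i=\norm{\xx-\ba_i}$. The \texttt{OSNR} step~\cite{OSNR} moves $\xx$ to the nearest least-squares solution $\xx^+$ of the linearized equations
\begin{equation}\label{eq:lin}
r_i^{-1}(\xx-\ba_i)^\top(\xx^+-\ba_i)=d_i,\qquad i\in S.
\end{equation}
For $S=\{i\}$ this is the projection onto the $i$th sphere,
\[
P_i\xx=\ba_i+(d_i/r_i)(\xx-\ba_i).
\]
If $\xx=\ba_i$, any point of the sphere may be taken. For general $S$ and $\xx\notin\cA_S$, we define the \emph{spherical step} as the projection onto $\cZ_S$:
\begin{equation}\label{eq:PS}
P_S\xx=\cc_S+\varrho_S\frac{\xx-\pi_S\xx}{\norm{\xx-\pi_S\xx}}.
\end{equation}
It equals the \texttt{OSNR} step for $\tau=1$. In general it requires, like~\eqref{eq:lin}, the factorization of one matrix of size at most $n\times\tau$.

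\begin{lem}\label{lem:id}
Let $G\supseteq\cA_S$ be an affine subspace and let $h_G$ be the distance to $G$. If $\varrho_S>0$ and $\xx\notin G$, then the component of $P_S\xx$ normal to $G$ is a positive multiple of that of $\xx$, and
\begin{equation}\label{eq:id}
\frac{\norm{P_S\xx-\zz}^2}{h_G(P_S\xx)}=\frac{\norm{\xx-\zz}^2-\norm{\xx-P_S\xx}^2}{h_G(\xx)}\qquad\forall\zz\in\cZ_S.
\end{equation}
\end{lem}

\begin{pf}
Write $\xx=\pi_S\xx+r\uu$ and $\zz=\cc_S+\varrho_S\vv$, with $r>0$ and unit vectors $\uu,\vv\perp\cA_S$. Then $P_S\xx=\cc_S+\varrho_S\uu$, and
\begin{align*}
\norm{\xx-\zz}^2&=\norm{\pi_S\xx-\cc_S}^2+(r-\varrho_S)^2+r\varrho_S\norm{\uu-\vv}^2\\
&=\norm{\xx-P_S\xx}^2+\frac r{\varrho_S}\norm{P_S\xx-\zz}^2.
\end{align*}
Both $\pi_S\xx$ and $\cc_S$ lie in $G$, so the step multiplies the normal component by $\varrho_S/r$. Dividing by $h_G(\xx)$ gives~\eqref{eq:id}. \hfill$\square$
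\end{pf}

Under Assumption~\ref{ass:flat}, the step therefore maps $\mathbb H$ into itself. We next bound its length from below.

\begin{lem}\label{lem:len}
Under Assumption~\ref{ass:flat}, let $\zz$ be the zero in $\mathbb H$. For all $\xx\in\mathbb H$,
\[
\Ex_S\norm{\xx-P_S\xx}^2\ge\max\left\{\frac{\norm{\F(\xx)}^2}m,\ \frac\mu9\norm{\xx-\zz}^2\right\}.
\]
\end{lem}

\begin{pf}
The first bound follows by averaging $\norm{\xx-P_S\xx}^2\ge F_i(\xx)^2$ over $i\in S$ and then over $S$.

For the second, let $\ee=\xx-\zz$ and $\ww=\ee+\norm{\ee}^2\nn/(2h(\zz))$. Expanding the squares, with $\xx-\zz'=\ee+2h(\zz)\nn$, gives
\[
2h(\zz)\norm{\ww}=\norm{\ee}\norm{\xx-\zz'}.
\]
Take any $\ba\in\cA_S$ and put $r=\norm{\xx-\ba}$, $d=\norm{\zz-\ba}$ and $\vv=(\zz-\ba)/d$. Since $(\zz-\ba)^\top\nn=h(\zz)$, we have
\[
r^2-d^2=2(\zz-\ba)^\top\ee+\norm{\ee}^2=2d\,\vv^\top\ww.
\]
By~\eqref{eq:ZS}, every point of $\cZ_S$ is at distance $d$ from $\ba$. Using $r\le d+\norm{\ee}$ and $d\ge h(\zz)$, we obtain
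\[
\norm{\xx-P_S\xx}\ge|r-d|=\frac{2d}{r+d}|\vv^\top\ww|\ge\frac{2h(\zz)}{2h(\zz)+\norm{\ee}}|\vv^\top\ww|.
\]
Moreover, $2h(\zz)+\norm{\ee}\le\norm{\xx-\zz'}+2\norm{\ee}\le3\norm{\xx-\zz'}$.

Any combination $\sum_{i\in S}\lambda_i(\zz-\ba_i)$ with $\sum_i\lambda_i\ne0$ is a multiple of $\zz-\ba$ for some $\ba\in\cA_S$. Hence the vectors $\pm\vv$ are dense in the unit sphere of the range of $\Pi_S$. Taking the supremum over $\ba$ yields
\[
\norm{\xx-P_S\xx}\ge\frac{2h(\zz)}{3\norm{\xx-\zz'}}\norm{\Pi_S\ww}.
\]
The vector $\ww$ lies in the direction space of $\mathbb H$ and does not depend on $S$. Thus $\Ex_S\norm{\Pi_S\ww}^2\ge\mu\norm{\ww}^2$, and the formula for $\norm{\ww}$ gives the claim. \hfill$\square$
\end{pf}

\begin{lem}\label{lem:descent}
In the setting of Lemma~\ref{lem:len}, let $\xx\ne\zz$. For every $S$,
\begin{equation}\label{eq:descent}
\rho(P_S\xx,\zz)\le\rho(\xx,\zz)-\frac{\norm{\xx-P_S\xx}^2}{\norm{\xx-\zz}\norm{\xx-\zz'}}.
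\end{equation}
Moreover,
\[
\Ex_S\left[\sinh^2\frac{\rho(P_S\xx,\zz)}2\right]\le\left(1-\frac\mu9\right)\sinh^2\frac{\rho(\xx,\zz)}2.
\]
\end{lem}

\begin{pf}
Let $\rho$ and $\rho^+$ be the distances to $\zz$ before and after the step. By~\eqref{eq:rho} and Lemma~\ref{lem:id} with $G=\cA$,
\[
\sinh(\rho^+/2)=q\sinh(\rho/2),\qquad q^2=1-\norm{\xx-P_S\xx}^2/\norm{\xx-\zz}^2.
\]
Lemma~\ref{lem:len} now gives the second claim. Convexity of $\sinh$ on $[0,\infty)$ gives
\[
\rho-\rho^+\ge2(1-q)\tanh(\rho/2)\ge(1-q^2)\frac{\norm{\xx-\zz}}{\norm{\xx-\zz'}},
\]
which is~\eqref{eq:descent}. \hfill$\square$
\end{pf}

Lemma~\ref{lem:descent} takes the place of the Euclidean contraction in~\cite[Lemma~1]{OSNR}. Up to a factor $9$ in $\mu$, the rate of the linearized problem holds on the entire half-space.

\section{Algorithms}\label{sec:algo}

Algorithm~\ref{alg:S} takes one spherical step per round. For $\tau=1$ it is exactly \texttt{OSNR} applied to~\eqref{eq:range}, and it uses one range and $\mathcal O(n)$ operations per round.

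\begin{algorithm}[h!]
\caption{\texttt{OSNR} with spherical steps (\texttt{OSNR-S})}\label{alg:S}
\begin{algorithmic}[1]
\State\textbf{Input}: the sensors, a start $\xx_1$ and a sketch size $\tau$.
\FOR{$t=1,\dots,T$}
\State Play $\xx_t$.
\State Draw $S_t$ and read the ranges $d_{t,i}$, $i\in S_t$.
\State Compute $\cc_{S_t}$ from~\eqref{eq:centre}, and then $\varrho_{S_t}$.
\State Set $\xx_{t+1}=P_{S_t}\xx_t$ as in~\eqref{eq:PS}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Flat Layouts}

We begin with the case in which a single hyperbolic metric serves all the sensors.

\begin{theorem}\label{thm:flat}
Under Assumption~\ref{ass:flat}, let $B_T=\rho(\xx_1,\zz_1)+V_T/\underline h$. For every $\tau$, Algorithm~\ref{alg:S} satisfies
\[
\Ex[\Err(T)]\le\frac{18\bar d}\mu B_T,\qquad
\Ex[\R_0(T)]\le6\bar d\sqrt{\frac m\mu}\,B_T,\qquad
\Ex[\R(T)]\le4m\bar d^{\,2}B_T.
\]
\end{theorem}

\begin{pf}
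Let $e_t=\norm{\xx_t-\zz_t}$ and $s_t=\norm{\xx_t-P_{S_t}\xx_t}$. Each iterate is within $\bar d$ of some sensor, and $\zz_t'$ is within $\bar d$ of all of them. Hence $e_t\le\norm{\xx_t-\zz_t'}\le2\bar d$. From~\eqref{eq:rho} and $\sinh u\ge u$, we also have $\rho(\zz_t,\zz_{t+1})\le\norm{\zz_{t+1}-\zz_t}/\underline h$. Lemma~\ref{lem:descent} and the triangle inequality give
\begin{equation}\label{eq:tele}
\rho(\xx_{t+1},\zz_{t+1})\le\rho(\xx_t,\zz_t)-\frac{s_t^2}{2\bar d\,e_t}+\frac{\norm{\zz_{t+1}-\zz_t}}{\underline h},
\end{equation}
where $s_t^2/e_t=0$ if $e_t=0$. Summing, with $\zz_{T+1}=\zz_T$, we get
\begin{equation}\label{eq:sum}
\sum_{t=1}^Ts_t^2/e_t\le2\bar d\,B_T.
\end{equation}
The two bounds of Lemma~\ref{lem:len}, their geometric mean and $e_t\le2\bar d$ yield
\[
\Ex\left[\frac{s_t^2}{e_t}\,\Big|\,\xx_t\right]\ge\max\left\{\frac{\mu e_t}9,\ \frac13\sqrt{\frac\mu m}\norm{\F_t(\xx_t)},\ \frac{\norm{\F_t(\xx_t)}^2}{2m\bar d}\right\}.
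\]
Taking expectations in~\eqref{eq:sum} proves the three bounds. \hfill$\square$
\end{pf}

The bound on the least-squares regret does not involve $\mu$. The start enters $B_T$ through a hyperbolic distance, which grows only logarithmically as $\xx_1$ approaches $\cA$.

The proof also covers online gradient descent on $\norm{\F_t}^2$ with stepsize $1/(2m)$, whose update is $\frac1m\sum_iP_i\xx$. Indeed, $\norm{\xx-\zz}^2/h(\xx)$ is convex on $\mathbb H$, so~\eqref{eq:id} holds as an upper bound with the squared step length replaced by its mean $\norm{\F(\xx)}^2/m$. The iterates stay in the convex hull of the balls of radius $\bar d$ about the sensors, so $\norm{\xx_t-\zz_t'}\le2\bar d$ still holds. The three bounds follow deterministically, with the $\mu$ of $\tau=1$.

We next allow measurement errors. Performance is still measured against the true ranges.

\begin{corollary}\label{cor:noise}
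Under Assumption~\ref{ass:flat}, let $\tau=1$. Suppose that the range read at time $t$ has an error $\xi_t$, chosen without knowledge of later sketches, with $|\xi_t|\le\epsilon_t\le\underline h/2$ for given numbers $\epsilon_t$. If $\bar d$ also bounds the measured ranges, then Theorem~\ref{thm:flat} holds with $B_T$ increased by $3\sum_t\epsilon_t/\underline h$.
\end{corollary}

\begin{pf}
Let $S_t=\{i\}$. The measured range is positive, so $\xx_{t+1}$ is on the open ray from $\ba_i$ through $\xx_t$. Its exact projection is $P_i\xx_t$, at distance $|\xi_t|$. Put $2\alpha=\rho(\xx_{t+1},\zz_t)$ and $2\beta=\rho(P_i\xx_t,\zz_t)$, so that $\alpha\ge\beta$ by Lemma~\ref{lem:descent}. Lemma~\ref{lem:id}, applied to $\xx_{t+1}$ and the mirror zero $\zz_t'$, gives
\[
\frac{\cosh^2\beta}{\cosh^2\alpha}=1-\frac{\xi_t^2}{\norm{\xx_{t+1}-\zz_t'}^2}\ge1-\frac{\epsilon_t^2}{\underline h^2}.
\]
Since $\cosh\alpha\ge\cosh\beta\cosh(\alpha-\beta)$, we get $\tanh(\alpha-\beta)\le\epsilon_t/\underline h\le1/2$. Thus $2(\alpha-\beta)\le3\epsilon_t/\underline h$. This term is added to~\eqref{eq:tele}, and the rest of the proof is unchanged. \hfill$\square$
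\end{pf}

Any layout becomes flat in one more dimension, where we may choose the height of the target.

\begin{corollary}\label{cor:lift}
Let $\cA=\mathbb{R}^n$, and let $\bar d$ bound all ranges and $\min_i\norm{\xx_1-\ba_i}$. Run Algorithm~\ref{alg:S} in $\mathbb{R}^{n+1}$ from $(\xx_1,\bar d)$, with sensors $(\ba_i,0)$ and ranges $(d_{t,i}^2+\bar d^{\,2})^{1/2}$, and play the first $n$ coordinates. Then
\[
\Ex[\Err(T)]\le\frac{26}{\tilde\mu}\left(V_T+\norm{\xx_1-\yy_1}\right),
\]
where $\tilde\mu$ is the constant $\mu$ of the lifted problem. For $\tau=1$, errors as in Corollary~\ref{cor:noise} with $\epsilon_t\le\bar d/2$ add $3\sum_t\epsilon_t$ inside the parentheses.
\end{corollary}

\begin{pf}
The lifted zero is $(\yy_t,\bar d)$. Its height is $\bar d$, the lifted ranges are at most $\sqrt2\,\bar d$, and the initial hyperbolic distance is at most $\norm{\xx_1-\yy_1}/\bar d$. The map $d\mapsto(d^2+\bar d^{\,2})^{1/2}$ is $1$-Lipschitz, so it does not enlarge errors. Apply Theorem~\ref{thm:flat} and Corollary~\ref{cor:noise}, with $18\sqrt2<26$. \hfill$\square$
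\end{pf}

This is a path-length-plus-noise bound as in~\cite{PunSo}, without the conditions on the initial error and on the speed of the target.

\subsection{Full-dimensional Layouts}

We now return to unmodified \texttt{OSNR} with $\tau=1$, and let $\cA=\mathbb{R}^n$. Each sensor hyperplane has its own hyperbolic metric. Its sensors lead the iterate either to the target or to the target's mirror image, and the issue is whether the iterate can be confined among these images.

Fix a target $\yy$ that is not a sensor, and $\varepsilon>0$. A \emph{path} is a finite, possibly empty, succession of projections in which $P_i$ is never applied at $\ba_i$. Let $\cM=\cM(\yy,\varepsilon)$ be the set of points from which no path ends at distance less than $\varepsilon$ from $\yy$. By continuity, $\cM$ is closed. Paths that start in $\cM$ stay in $\cM$, and $\yy\notin\cM$.

\begin{lem}\label{lem:mirror}
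Let $G$ be a sensor hyperplane and let $\xx\in\cM\setminus G$. Then $G$ strictly separates $\xx$ from $\yy$, and $\sigma_G\yy\in\cM$.
\end{lem}

\begin{pf}
Starting from $\xx$, project cyclically onto the spheres centred in $G$. By Lemma~\ref{lem:id}, the iterates $\xx^k$ remain strictly on the same side of $G$. Hence they form paths and remain in $\cM$. Summing~\eqref{eq:id} with $\zz=\yy$ gives
\[
\sum_k\frac{\norm{\xx^{k+1}-\xx^k}^2}{h_G(\xx^k)}\le\frac{\norm{\xx-\yy}^2}{h_G(\xx)}.
\]
The iterates are bounded, so their increments tend to zero. A limit point therefore lies on every sphere centred in $G$, and equals $\yy$ or $\sigma_G\yy$. It belongs to $\cM$, so it is $\sigma_G\yy$ and differs from $\yy$. It also lies in the closed half-space containing $\xx$, which proves the separation. \hfill$\square$
\end{pf}

\begin{lem}\label{lem:empty}
Under Assumption~\ref{ass:wide}, there is a finite union $\cN$ of proper affine subspaces, containing the sensors, such that $\cM(\yy,\varepsilon)=\emptyset$ for all $\yy\notin\cN$ and $\varepsilon>0$. If the angle exceeds $60^\circ$, these subspaces have codimension at least two.
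\end{lem}

\begin{pf}
Let $\cM\ne\emptyset$, and suppose first that $\cM$ is contained in neither $H$ nor $H'$. By Lemma~\ref{lem:mirror}, the distances $\delta,\delta'$ from $\yy$ to $H,H'$ are positive. Orient the unit normals $\nn,\nn'$ towards $\yy$. The same lemma shows that $\sigma_H\yy=\yy-2\delta\nn$ is in $\cM$, and hence is not strictly on the target's side of $H'$. Exchanging $H$ and $H'$, we obtain the two inequalities
\[
\delta'\le2\delta\,\nn^\top\nn',\qquad\delta\le2\delta'\,\nn^\top\nn'.
\]
Their sum gives $\nn^\top\nn'\ge1/2$. This is impossible if the angle exceeds $60^\circ$. At exactly $60^\circ$ it forces $\delta=\delta'$, and in that case we put the two bisectors of $H$ and $H'$ in $\cN$.

Suppose next that $\cM\subseteq H$. Choose a simplex of $n+1$ sensors with one facet in $H$. Let $\ba$ be the opposite vertex and $G_1,\dots,G_n$ the hyperplanes of the other facets. Since $\bigcap_jG_j=\{\ba\}$ misses $H$, some $G_j$ does not contain $\cM$, and so $\sigma_{G_j}\yy\in\cM$. If some $G_k$ contains $\cM$, then $\yy\in\sigma_{G_j}(H\cap G_k)$. Otherwise $\sigma_{G_k}\yy\in\cM\subseteq H$ for all $k$. In both cases $\yy$ belongs to
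\[
\cN_H=\bigcup_{j,k}\sigma_{G_j}(H\cap G_k)\ \cup\ \bigcap_k\sigma_{G_k}(H).
\]
This set has codimension at least two unless the hyperplanes $\sigma_{G_k}(H)$ all coincide. Suppose they do, and let $\bb$ be the point of $H$ nearest to $\ba$. Each $\sigma_{G_k}$ fixes $\ba$, so it sends $\bb$ to the point $\bb'$ of the common hyperplane nearest to $\ba$. If $\bb'=\bb$, then $\bb\in\bigcap_kG_k=\{\ba\}$, which is false. If $\bb'\ne\bb$, then every $G_k$ is the perpendicular bisector of $\bb$ and $\bb'$, which is false because $n\ge2$.

The case $\cM\subseteq H'$ is identical. We put $\cN_H$, $\cN_{H'}$ and the sensors in $\cN$. \hfill$\square$
\end{pf}

\begin{theorem}\label{thm:wide}
Under Assumption~\ref{ass:wide}, let $\cK$ be a compact set disjoint from $\cN$. There is a constant $C$, depending only on $\cK$ and the sensors, such that \texttt{OSNR} with $\tau=1$ satisfies
\[
m^{-1/2}\,\Ex[\R_0(T)]\le\Ex[\Err(T)]\le C\left(V_T+\norm{\xx_1-\yy_1}\right)
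\]
for every $\xx_1\in\mathbb{R}^n$, every $T$ and every trajectory in $\cK$.
\end{theorem}

\begin{pf}
We first establish a local contraction. Let $\yy\in\cK$, $\ee=\xx-\yy$ and $\vv_i=(\yy-\ba_i)/d_i$. Lemma~\ref{lem:id} with $G=\{\ba_i\}$ gives
\[
\norm{P_i\xx-\yy}^2=\frac{d_i}{r_i}\left(\norm{\ee}^2-(r_i-d_i)^2\right)=\norm{\ee}^2-(\vv_i^\top\ee)^2+\mathcal O(\norm{\ee}^3),
\]
uniformly on $\cK$. The $\vv_i$ span $\mathbb{R}^n$. By compactness, there are $\varepsilon>0$ and $c\in(0,1)$ such that $\Ex_i\norm{P_i\xx-\yy}\le(1-c)\norm{\ee}$ whenever $\norm{\ee}\le\varepsilon$.

Set $\yy_t=\yy_T$ for $t>T$. Let $w_t=\norm{\yy_{t+1}-\yy_t}$ and $Z_t=\min\{\varepsilon,\norm{\xx_t-\yy_t}\}$, and let $\Ex_t$ be the expectation given the sketches before time $t$. Then
\begin{equation}\label{eq:one}
\Ex_t[Z_{t+1}]\le\left(1-c\,\mathbf 1_{\{Z_t<\varepsilon\}}\right)Z_t+w_t.
\end{equation}

We next show that the iterate can enter this neighbourhood in bounded time. Let $\mathcal B$ be a closed ball containing $\cK$ and the range spheres of all its points, so that $\xx_t\in\mathcal B$ for $t\ge2$. By Lemma~\ref{lem:empty}, each $(\xx,\yy)\in\mathcal B\times\cK$ has a path from $\xx$ that ends at distance less than $\varepsilon/2$ from $\yy$. By continuity, the same sequence of sensors works when the start and the target of each step are slightly perturbed. A finite subcover of $\mathcal B\times\cK$ thus provides $N\ge1$ and $\eta>0$ with the following property. If $t\ge2$ and $W_t=\sum_{s=t}^{t+N-1}w_s<\eta$, then some sequence of $\ell\le N$ sensors, determined by $(\xx_t,\yy_t)$, gives $Z_{t+\ell}\le\varepsilon/2$. It is drawn with probability at least $m^{-N}$.

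Put $c_1=\min\{c,m^{-N}/2\}$ and $c_2=\max\{1,\varepsilon/\eta\}$. We claim that, for $t\ge2$,
\begin{equation}\label{eq:N}
\Ex_t[Z_{t+N}]\le(1-c_1)Z_t+c_2W_t.
\end{equation}
If $Z_t<\varepsilon$, this follows by iterating~\eqref{eq:one}. If $W_t\ge\eta$, it follows from $Z_{t+N}\le\varepsilon$. In the remaining case, $\Ex_t[Z_{t+\ell}]\le(1-m^{-N}/2)Z_t$, and~\eqref{eq:one} covers the last $N-\ell$ steps.

Finally, let $\Sigma=\sum_{t=2}^T\Ex[Z_t]$. By~\eqref{eq:one}, $\Ex[Z_t]\le Z_1+V_T$ for all $t$. We use this for $t\le N+1$ and~\eqref{eq:N} for the later terms, which gives
\[
\Sigma\le N(Z_1+V_T)+(1-c_1)\Sigma+c_2NV_T.
\]
Hence $\Sigma\le N(Z_1+(1+c_2)V_T)/c_1$. The result follows because $\norm{\xx_t-\yy_t}\le\max\{1,\operatorname{diam}\mathcal B/\varepsilon\}Z_t$ for $t\ge2$. \hfill$\square$
\end{pf}

The set $\cK$ may lie arbitrarily far outside the convex hull of the sensors. Unlike the constants of Theorem~\ref{thm:flat}, however, $C$ comes from compactness and may be very large. In the plane, the angle condition cannot be weakened for any layout.

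\begin{theorem}\label{thm:trap}
Let $n=2$. Suppose that the sensors are not collinear and that the angle between any two sensor lines is less than $60^\circ$. Then there are a disc $\cK$, a set $\Omega$ with non-empty interior, and $c>0$ such that \texttt{OSNR} with $\tau=1$ has $\R_0(T)\ge cT$ for every $\xx_1\in\Omega$, every trajectory in $\cK$ and every sequence of sketches.
\end{theorem}

\begin{pf}
Measured from one sensor line, all inclinations lie in $(-60^\circ,60^\circ)$. Two of them cannot differ by an amount in $[60^\circ,120^\circ)$, so they lie in an interval shorter than $60^\circ$. Rotate the plane so that they lie in $(-30^\circ,30^\circ)$, and number the sensors from left to right. With $\uu(\phi)=(\cos\phi,\sin\phi)$ and $\bm\Delta_j=\ba_j-\ba_{j-1}$, we then have
\[
\bm\Delta_j^\top\uu(60^\circ)>0,\qquad\det\left(\bm\Delta_j,\uu(30^\circ)\right)>0.
\]
Let $\yy=(0,-\Lambda)$ have ranges $d_j$ and residuals $F_j$, and let $\theta_j(\xx)$ be the polar angle of $\xx-\ba_j$. Note that $\uu(30^\circ)+\uu(90^\circ)=\sqrt3\,\uu(60^\circ)$. As $\Lambda\to\infty$, for $\xx=\Lambda\uu(30^\circ)+\mathcal O(1)$,
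\begin{align}
F_{j-1}(\xx)-F_j(\xx)&=\sqrt3\,\bm\Delta_j^\top\uu(60^\circ)+o(1),\label{eq:far1}\\
\det(\xx-\ba_{j-1},\xx-\ba_j)&=\Lambda\det\left(\bm\Delta_j,\uu(30^\circ)\right)+\mathcal O(1).\label{eq:far2}
\end{align}

Choose $\eta>0$ small and then $\Lambda$ large. We build a polygonal barrier whose $j$th edge lies on a ray from $\ba_j$. Let $\bb_0=\ba_1+(d_1-\eta)\uu(30^\circ)$ and, for $j=1,\dots,m$,
\[
\phi_j=\theta_j(\bb_{j-1}),\qquad\bb_j=\ba_j+(d_j+\eta)\uu(\phi_j).
\]
Then $\bb_j-\bb_{j-1}=\lambda_j\uu(\phi_j)$, with $\lambda_1=2\eta$ and $\lambda_j=(F_{j-1}-F_j)(\bb_{j-1})$ for $j\ge2$. The latter are bounded in absolute value by $2\norm{\bm\Delta_j}$. Hence $\bb_j=\Lambda\uu(30^\circ)+\mathcal O(1)$ and $\phi_j=30^\circ+o(1)$.

By~\eqref{eq:far1}, $\lambda_j\ge2\eta$. The $j$th edge therefore contains $\ba_j+r\uu(\phi_j)$ whenever $|r-d_j|\le\eta$. By~\eqref{eq:far2}, $\phi_j>\theta_{j-1}(\bb_{j-1})=\phi_{j-1}$. The barrier thus turns only to the left, through a total angle $o(1)$, and lies weakly to the left of each of its edges. This means that $\theta_j\ge\phi_j$ on the whole barrier, for every $j$.

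The hypotheses are invariant under reflection in the vertical axis. The same construction therefore gives a second barrier, with angles $\psi_j=150^\circ+o(1)$, on which $\theta_j\le\psi_j$ for every $j$. Define
\[
\Omega=\left\{\xx:\ x(2)\ge\Lambda/4,\ \norm{\xx}\le2\Lambda,\ \phi_j\le\theta_j(\xx)\le\psi_j\ \forall j\right\}.
\]
This compact set contains a neighbourhood of $(0,\Lambda)$. For $|r-d_i|\le\eta$, the arc $\{\ba_i+r\uu(\phi):\phi_i\le\phi\le\psi_i\}$ runs from the first barrier to the second. Every $\theta_j$ increases along it, because $\ba_j$ is inside its circle. The arc therefore lies in $\Omega$.

Let $\cK$ be the closed disc of radius $\eta$ about $\yy$. For a target in $\cK$, each step maps $\Omega$ into one of these arcs, so the iterates never leave $\Omega$. The only zero is the target, and $\cK$ is disjoint from $\Omega$. By compactness, the residual norm is bounded below on $\Omega\times\cK$. \hfill$\square$
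\end{pf}

\begin{corollary}\label{cor:plane}
Consider non-collinear sensors in the plane and a static target $\yy$. Then \texttt{OSNR} with $\tau=1$ converges almost surely to $\yy$ for Lebesgue-almost every $(\xx_1,\yy)$ if and only if two sensor lines meet at an angle of at least $60^\circ$.
\end{corollary}

\begin{pf}
If such lines exist and $\yy\notin\cN$, Theorem~\ref{thm:wide} with $\cK=\{\yy\}$ shows that $\sum_t\norm{\xx_t-\yy}$ has finite expectation. If they do not, Theorem~\ref{thm:trap} applies. \hfill$\square$
\end{pf}

\subsection{Larger Sketches without the Correction}

We finally show that, for $\tau\ge2$, Theorem~\ref{thm:flat} is false for the linearized step~\eqref{eq:lin}.

\begin{theorem}\label{thm:div}
Let $\cA$ be a line, and let $\yy\notin\cA$ be a static target whose projection onto $\cA$ is outside the convex hull of the sensors. For every $2\le\tau\le m$, there is a non-empty open set of starts from which the iterates of \texttt{OSNR} satisfy $\norm{\xx_{2k+1}}\ge2^k\norm{\xx_1}$ for all $k$ and all sequences of sketches, the origin being taken on $\cA$. In particular, $\R_0(T)$ grows exponentially.
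\end{theorem}

\begin{pf}
Each step is a combination of the vectors $\xx-\ba_i$, so the iterates stay in the plane through $\cA$ and $\xx_1$. In this plane write $\xx=(p,q)$ and $\ba_i=(\alpha_i,0)$, with the abscissa of the target larger than all the $\alpha_i$. The ratios $k_{ij}=(d_i-d_j)/(\alpha_j-\alpha_i)$ lie in $(0,1)$. Choose $\kappa>0$ such that they lie in $[2\kappa,1-2\kappa]$.

For $q\ne0$, any two of the equations~\eqref{eq:lin} are independent. They read
\[
\xx^\top\xx^+-\alpha_i(p+p^+)=r_id_i-\alpha_i^2.
\]
Since $r_i=\norm{\xx}+\mathcal O(1)$, the solution of the pair $i,j$ has $p+p^+=k_{ij}\norm{\xx}+\mathcal O(1)$ and $\xx^\top\xx^+=\mathcal O(\norm{\xx})$. The least-squares solution of a system with full column rank is a convex combination of the solutions of its nonsingular square subsystems~\cite{BenTal}. Hence there is $C$ such that, for every sketch, $q\ne0$ and $\norm{\xx}\ge C$ imply
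\begin{equation}\label{eq:inf}
\kappa\norm{\xx}\le p+p^+\le(1-\kappa)\norm{\xx},\qquad|\xx^\top\xx^+|\le C\norm{\xx}.
\end{equation}

Let $L_t=\norm{\xx_t}$. Let $\vartheta_t$ be the angle, in radians, between the line $\mathbb{R}\xx_t$ and the $q$-axis for odd $t$, or the $p$-axis for even $t$. The second part of~\eqref{eq:inf} gives $|\vartheta_{t+1}-\vartheta_t|\le2C/L_{t+1}$. Put $\varepsilon=\kappa^2/8$ and take
\[
\varepsilon/3<\vartheta_1<2\varepsilon/3,\qquad L_1>12C/\varepsilon^2.
\]
These conditions define an open subset of $\mathbb{R}^n$. We show by induction that, for odd $t$, the two steps from time $t$ each change $\vartheta$ by at most $C/(\varepsilon L_t)$, and that $L_{t+2}\ge2L_t$. These changes sum to at most $4C/(\varepsilon L_1)<\varepsilon/3$. As long as the bounds hold, $\vartheta$ therefore stays in $(0,\varepsilon)$, and in particular $q\ne0$.

At an odd time $t$ we have $|p_t|\le\varepsilon L_t$, so~\eqref{eq:inf} gives $p_{t+1}\ge\kappa L_t/2$. Thus $L_{t+1}\ge2\varepsilon L_t>C$, which bounds the first change of angle. It follows that $p_{t+1}\ge(1-\varepsilon)L_{t+1}$, and~\eqref{eq:inf} gives
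\[
p_{t+2}\le-\kappa L_{t+1}/2\le-\kappa^2L_t/4=-2\varepsilon L_t.
\]
Thus $L_{t+2}\ge2\varepsilon L_t$, which bounds the second change of angle. Finally, $\vartheta_{t+2}<\varepsilon$ gives $L_{t+2}\ge|p_{t+2}|/\varepsilon\ge2L_t$. \hfill$\square$
\end{pf}

These instances satisfy Assumption~\ref{ass:flat}. From the same starts, sketch size one has bounded expected regret, and so does \texttt{OSNR-S} for every $\tau$.

\section{Numerical Examples}\label{sec:eg}

The two examples below can be checked by hand. We report no simulations.

\subsection{Two Sensors}

Let $\ba_1=(0,0)$, $\ba_2=(1,0)$, $\yy=(100,1)$ and $\xx=(-10,1)$. The distance from $\xx$ to the zero set is $110$. The two possible steps give $P_1\xx\approx(-99.51,9.95)$ and $P_2\xx\approx(-97.60,8.96)$, at distances of about $199.7$ and $197.8$. Both increase the Euclidean error. In contrast, $\norm{\xx-\yy}^2/h(\xx)$ falls from $12100$ to about $4008$ and $4363$. The decreases are the squared step lengths, as Lemma~\ref{lem:id} requires when $h(\xx)=1$.

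\subsection{Three Sensors}

Two sides of a triangle lie on lines meeting at $60^\circ$ or more exactly when its largest angle is at most $120^\circ$. By Corollary~\ref{cor:plane}, this is the criterion for three sensors in the plane.

For instance, take the sensors $(0,0)$, $(1,0)$, $(0,1)$ and the target $(3,4)$. From below the horizontal axis, the first two sensors lead to the mirror image $(3,-4)$. This point is on the target's side of the vertical axis, so the first and third sensors then lead to the target. The sensors $(\pm2,0)$ and $(0,1)$, on the other hand, form an angle of about $126.9^\circ$. Their ranges determine every target uniquely, yet an open set of targets is never found from an open set of starts.

\section{Conclusion}\label{sec:conc}

On range equations, \texttt{OSNR} with sketch size one is governed by hyperbolic distances. For flat layouts this gives explicit $\mathcal O(V_T+1)$ regret bounds without local assumptions. For full-dimensional layouts it reduces global tracking to a question about mirror images of the target, and an angle of $60^\circ$ is sufficient in every dimension and necessary in the plane. Larger sketches lose the guarantee, and the spherical step restores it.

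Two questions remain open. We do not know whether the angle condition is necessary for $n\ge3$. We also have no explicit estimate of the constant in Theorem~\ref{thm:wide}, which reflects the time needed to escape from the mirror images.

\begin{thebibliography}{99}

\bibitem{Beardon}
A.~F. Beardon. \emph{The Geometry of Discrete Groups}. Springer, 1983.

\bibitem{BTC}
A.~Beck, M.~Teboulle, and Z.~Chikishev. Iterative minimization schemes for solving the single source localization problem. \emph{SIAM Journal on Optimization}, 19, 2008.

\bibitem{BenTal}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139, 1990.

\bibitem{BlattHero}
D.~Blatt and A.~O. Hero. Energy-based sensor network source localization via projection onto convex sets. \emph{IEEE Transactions on Signal Processing}, 54, 2006.

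\bibitem{FidanKiraz}
B.~Fidan and F.~Kiraz. On convexification of range measurement based sensor and source localization problems. arXiv:1310.7042, 2013.

\bibitem{GR}
R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM Journal on Matrix Analysis and Applications}, 36, 2015.

\bibitem{ONM}
A.~Lesage-Landry, J.~A. Taylor, and I.~Shames. Second-order online nonconvex optimization. \emph{IEEE Transactions on Automatic Control}, 66, 2021.

\bibitem{LST}
D.~R. Luke, S.~Sabach, and M.~Teboulle. Optimization on spheres: Models and proximal algorithms with computational performance comparisons. \emph{SIAM Journal on Mathematics of Data Science}, 1, 2019. arXiv:1810.02893.

\bibitem{OSNR}
J.-L. Lupien, Y.-M. Pun, Y.~Diouane, I.~Shames, and A.~Lesage-Landry. Online sketched Newton-Raphson. arXiv:2605.27985, 2026.

\bibitem{Mokhtari}
A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In \emph{IEEE Conference on Decision and Control}, 2016.

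\bibitem{PunSo}
Y.-M. Pun and A.~M.-C. So. Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements. \emph{IEEE Transactions on Signal Processing}, 70, 2022. arXiv:2112.11045.

\bibitem{Sidorenko}
J.~Sidorenko, L.~Doktorski, V.~Schatz, N.~Scherer-Negenborn, and M.~Arens. Improved time of arrival measurement model for non-convex optimization. arXiv:1801.03266, 2018.

\bibitem{SNR}
R.~Yuan, A.~Lazaric, and R.~M. Gower. Sketched Newton-Raphson. \emph{SIAM Journal on Optimization}, 32, 2022.

\end{thebibliography}

\end{document}
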